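# Total Rotation Angle and State Expressivity of Near-Clifford Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational quantum algorithms are often initialized near Clifford circuits, where the total rotation angle $\|\theta\|_1$ controls the cost of Taylor surrogation. We ask how large this angle must be before a circuit can reach every $N$-qubit state. Known constructions, including those of optimal $T$-count, spend an angle of order $2^{N/2}$. We prove that the optimum without ancillas is $\Theta(\sqrt{2^N/N})$. With $M$ qubits and mid-circuit measurements it is $\Theta(\sqrt{2^N/M}+2^{N/4})$, so wide circuits need only the square root of the optimal $T$-count. The constructions are exact and use at most one layer of measurements, while the lower bounds hold at fidelity $1/2$. Unitary circuits attain the optimum for all $M\le 2^{N/3}$. Beyond that width their cost remains open, but we prove an obstruction: erasing a one-hot register of $K$ qubits takes angle $\Omega(K/\log K)$ unitarily, against $\mathcal O(\sqrt K)$ with measurements. The proof combines Bell's jump process with the spread lemma from combinatorics.

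## I. Introduction

Variational Quantum Algorithms (VQAs) [1] optimize the angles of a parameterized circuit in order to approach a target state. Random initialization often leads to barren plateaus [2], which has motivated starting near a Clifford circuit. Small patches around such a point can have large gradients, but they also admit classical surrogates [3, 4].

Meyer, Scala, Tacchino and Lucchi [3] measure non-Cliffordness by the total angle $\|\theta\|_1$, which sets the truncation order of their Taylor surrogate. They also show that their Linear Clifford Encoder (LCE) preserves the minimum of the cost when the ansatz is *state-expressive*, meaning that it can approximate every state. That definition places no limit on the distance of the required parameters from the Clifford point. This raises a question linking the two notions: **how large must $\|\theta\|_1$ be for a patch to contain every state?**

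Counting non-Clifford gates suggests the answer $2^{N/2}$. This is the optimal $T$-count of state preparation at constant error, even with ancillas and measurements [5, 6]. The standard rotation-based construction [7] gives the same order of total angle.

This work shows that much less is enough. We determine the optimal angle up to a constant factor, both in the ancilla-free model of Ref. [3] and at every width when measurements are allowed. The central observation is that a control register stored in one-hot form adds nothing to the order of the angle, whatever its size. We also determine how many distinguishable states a patch of any given radius can hold.

Finally, we examine the only step of our construction that uses measurements, the erasure of the one-hot register. We prove that performing it unitarily costs almost quadratically more.

Sec. II defines the circuit models, Sec. III states the results, and Sec. IV lists open questions. Appendix A discusses earlier work, and Appendices B–D contain the proofs.

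## II. Preliminaries

### A. Stabilizer Formalism

A Pauli string is an element of $\pm\{I,X,Y,Z\}^{\otimes n}$, and a Pauli projector is an operator $(I+P)/2$. The *flip pattern* of $P$ is the vector $g\in\mathbb F_2^n$ with $P|z\rangle\propto|z+g\rangle$ for all $z$. Clifford operators permute Pauli strings under conjugation. Clifford operators and Pauli projectors map stabilizer states to multiples of stabilizer states.

We write $R_P(\theta):=e^{-i\theta P/2}$. For $P\ne\pm I$, this is a single-qubit rotation by $\theta$ conjugated by a Clifford operator. Global phases are ignored unless stated otherwise, and all asymptotic constants are absolute.

### B. Circuits and Total Angle

As in Ref. [3], a *unitary circuit* has the form

$$U(\theta)=W_{D+1}R_{V_D}(\theta_D)W_D\cdots R_{V_1}(\theta_1)W_1, \tag{1}$$

with Clifford operators $W_k$ and single-qubit Pauli operators $V_k$. Its *total angle*, or cost, is $\|\theta\|_1=\sum_k|\theta_k|$. A circuit of *width* $M\ge N$ starts from $|0\rangle^{\otimes M}$ and outputs its first $N$ qubits.

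A *feed-forward circuit* is a finite circuit that may also measure Pauli strings. Later gates and angles may depend arbitrarily on the outcomes. Our upper bounds limit the angle of every run. Our lower bounds apply even to the expected angle.

### C. State Expressivity

An ansatz on $N$ qubits is *$\varepsilon$-state-expressive* [3] if, for every stabilizer input $|\psi_0\rangle$ and every target $|\psi\rangle$, some $\theta\in[-\pi,\pi]^D$ satisfies $\|U(\theta)|\psi_0\rangle-|\psi\rangle\|<\varepsilon$. We call it expressive *within radius $\ell$* if one can always choose $\|\theta\|_1\le\ell$.

The LCE replaces $U$ by $\tilde QUQ$ with Clifford operators $Q,\tilde Q$. It therefore leaves the total angle unchanged.

## III. Theoretical Results

### A. One-Hot Controls

A one-hot register stores a label $x$, out of $K$ possible values, as the $K$-qubit basis state $|e_x\rangle$ whose only 1 is at position $x$. Every sign function $u$ of the label is then the eigenvalue of a single Pauli string:

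$$Z_u:=\prod_{x:\,u(x)=-1}Z_x,\qquad Z_u|e_x\rangle=u(x)|e_x\rangle. \tag{2}$$

One small rotation can thus act in all $K$ branches, with a separately chosen direction in each. This allows $K$ different states to be prepared for the angle of one.

**Proposition 1.** *Every unit vector $\sum_{x,y}\alpha_{x,y}|e_x\rangle|y\rangle$, with $K$ labels $x$ and $y\in\{0,1\}^b$, can be prepared exactly by a unitary circuit on $K+b$ qubits with total angle $\mathcal O(\sqrt K+2^{b/2})$.*

For a target $|\psi\rangle=\sum\alpha_{x,y}|x\rangle|y\rangle$ on $N=a+b$ qubits, put $K=2^a$ and proceed in three steps:

1. Prepare $\sum\alpha_{x,y}|e_x\rangle|y\rangle$ using Proposition 1.
2. Write $x$ in binary into $a$ fresh qubits. This takes only CNOT gates, since $x$ is a linear function of $e_x$.
3. Erase the one-hot register. This costs at most $2\pi K$ unitarily, or $2\pi\sqrt K$ by measuring it and correcting the resulting signs.

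### B. The Optimal Angle for State Preparation

Optimizing $K$ gives the next two theorems. The ancilla-free case needs a further argument. Proofs are in Appendix B.

**Theorem 1.** *For $M\ge N$, every $N$-qubit state can be prepared exactly by a unitary circuit of width $M$, with all ancillas returned to $|0\rangle$, and*

$$\|\theta\|_1=\mathcal O\big(\sqrt{2^N/M}+2^{N/3}\big).$$

**Theorem 2.** *For $M\ge N$, every $N$-qubit state can be prepared exactly and with certainty by a feed-forward circuit of width $M$ with at most one layer of single-qubit measurements. Every run satisfies*

$$\|\theta\|_1=\mathcal O\big(\sqrt{2^N/M}+2^{N/4}\big).$$

The second bound is optimal at every width, even for rough approximation.

**Theorem 3.** *There is $c>0$ such that, for all sufficiently large $N$ and each $M\ge N$, the following holds for all $|\psi\rangle$ outside a set of Haar measure at most $\exp(-2^N/10)$. Every feed-forward circuit of width $M$ whose output $\rho$ satisfies $\langle\psi|\rho|\psi\rangle\ge1/2$ has expected total angle greater than*

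$$c\big(\sqrt{2^N/M}+2^{N/4}\big).$$

The idea, carried out in Appendix C, is that a total angle $\ell$ can be rounded to $\mathcal O(\ell^2)$ rotations of one fixed size. Apart from $\mathcal O(N^2)$ bits overall, each such rotation needs only $\mathcal O(\min\{\ell^2,M\})$ bits of Clifford data.

| Circuit model | Worst-case total angle |
|---|---|
| Unitary, $M=N$ | $\Theta(\sqrt{2^N/N})$ |
| Unitary, $N\le M\le2^{N/3}$ | $\Theta(\sqrt{2^N/M})$ |
| Unitary, unlimited width | $\Omega(2^{N/4})$ and $\mathcal O(2^{N/3})$ |
| Feed-forward, any $M\ge N$ | $\Theta(\sqrt{2^N/M}+2^{N/4})$ |

*Table I. Total angle of $N$-qubit state preparation. The earlier constructions known to us give $\mathcal O(2^{N/2})$ in every row.*

### C. Expressivity and Capacity of a Patch

The case $M=N$ answers the opening question in the setting of Ref. [3].

**Corollary 1.** *There is a fixed $N$-qubit ansatz that maps every state exactly to every other state within radius $\mathcal O(\sqrt{2^N/N})$. For large $N$, no $N$-qubit ansatz is $\tfrac12$-state-expressive within radius $c\sqrt{2^N/N}$, even if its Clifford encoder may depend on the target.*

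The same methods describe smaller patches. Consider all $N$-qubit states that some circuit in a given model prepares exactly with angle at most $\ell$. Define the *capacity* as the logarithm of the largest number of these states with pairwise squared overlaps at most $1/2$.

**Corollary 2.** *For large $N$ and every $\ell>0$, the capacity is*

$$\Theta\big(\min\{2^N,\;N^2+N\ell^2\}\big)$$

*for unitary circuits without ancillas. For feed-forward circuits of width $M$, it is*

$$\Theta\big(\min\{2^N,\;N^2+\ell^2\min\{\ell^2,M\}\}\big).$$

For example, the cube $[-D^{-r},D^{-r}]^D$ used in Ref. [3] has $\ell\le D^{1-r}$. Taken over all $N$-qubit ansätze and encoders together, it holds $\mathcal O(N^2+ND^{2-2r})$ bits.

### D. Erasure without Measurements

A unitary eraser of cost $\mathcal O(\sqrt K)$ would remove the measurements from Theorem 2. We show that none exists. The main tool assigns classical trajectories to a quantum circuit, in such a way that any prescribed set of small rotations is rarely used.

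**Lemma 1.** *Let $U=R_{P_D}(\theta_D)\cdots R_{P_1}(\theta_1)$, let $g_k$ be the flip pattern of $P_k$, and let $z_0$ be a bit string. There is a random set $S\subseteq[D]$ such that $z_0+\sum_{k\in S}g_k$ is distributed as a computational basis measurement of $U|z_0\rangle$, and*

$$\mathbb P(\Gamma\subseteq S)\le\prod_{k\in\Gamma}|\theta_k|\qquad\text{for every }\Gamma\subseteq[D]. \tag{3}$$

No commutativity or linear independence is assumed. The resulting obstruction applies to any classical side register. For $h:\mathbb F_2^a\to\mathbb F_2^K$, define

$$\nu(h):=\dim\operatorname{span}\{(x,h(x)+h(0)):x\in\mathbb F_2^a\}-a.$$

This is the number of output bits of $h$ that are linearly independent modulo affine functions. For $h(x)=e_x$ it equals $K-1-a$.

**Theorem 4.** *Let $E$ be a unitary circuit of any width and total angle at most $\ell>0$. Suppose that a unit vector $|\chi\rangle$, independent of $x$, satisfies*

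$$\big\|E|x\rangle|h(x)\rangle|0\rangle-|x\rangle|\chi\rangle\big\|\le\tfrac12\qquad\text{for all }x.$$

*Then $\nu(h)=\mathcal O(\ell\log(\ell+2))$.*

Hence no other unitary implementation of step 3 can lower the exponent $1/3$ in our bound. The theorem also separates the two circuit models on an explicit gate.

**Corollary 3.** *For $K=2^a$, consider the memory access gate $|x\rangle|z\rangle\mapsto(-1)^{z_x}|x\rangle|z\rangle$ on $a+K$ qubits. With feed-forward, it can be implemented exactly with angle at most $4\pi\sqrt K$. With unitary circuits and any number of clean ancillas, its cost lies between $\Omega(K/\log K)$ and $2\pi K$.*

These three statements are proved in Appendix D.

## IV. Conclusion

We determined how far from a Clifford point a circuit must move in order to reach every state. The radius is $\Theta(\sqrt{2^N/N})$ without ancillas and falls to $\Theta(2^{N/4})$ with ancillas and one layer of measurements. These savings concern the total angle. The circuits still contain exponentially many gates, and they do not lower the optimal $T$-count.

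One regime remains unresolved. For unitary circuits of unlimited width, we place the exponent only between $1/4$ and $1/3$. Theorem 4 rules out a cheaper eraser for our construction, but it is not a lower bound for all state preparation circuits. Other open questions are whether its logarithm can be removed, and what total angle is needed to synthesize an arbitrary unitary with ancillas.

## Appendix A: Comparing Non-Clifford Costs and Synthesis Techniques

### 1. Comparing Cost Measures

The total angle is a discrete version of Nielsen's $\ell_1$ length on the unitary group [8], with Clifford operators made free. It also has operational uses. In the architecture of Ref. [9], the logical error of a small analog rotation is proportional to its angle. In Ref. [10], small angles reduce the average $T$-cost of synthesis.

Gosset, Kothari and Wu [6], improving on Ref. [5], proved that the optimal $T$-count of state preparation is $\Theta(\sqrt{2^N\log(1/\varepsilon)}+\log(1/\varepsilon))$. Li et al. [11] treat sparse states. Each $T$ gate costs angle $\pi/4$, so Clifford+$T$ circuits cannot go below order $2^{N/2}$ for generic states. Parseval's identity applied to the angles of Ref. [7] also gives $\mathcal O(2^{N/2})$. We know of no smaller earlier bound.

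### 2. Comparing Techniques

Splitting an address and storing a table in Clifford gates underlies Refs. [5, 6]. One-hot amplitude loading appears in Ref. [12], and erasure by measurement followed by a sign correction is taken from Ref. [13]. The iterated clipping in Lemma 3 follows Lyubarskii and Vershynin [14]. Our addition is to combine these tools so that the angle of a multiplexed rotation does not depend on the size of its one-hot control.

The rounding in Lemma 6 is a gatewise form of Campbell's random compiler [15]. Counting postselected circuits follows Refs. [6, 16]. These earlier tools already give the lower bound $2^{N/4}$ up to a polynomial in $N$. Our proof removes that factor and supplies the dependence on width when the number of measurements is unlimited.

The trajectories in Lemma 1 are a discrete-time version of Bell's jump process [17], and the spread lemma comes from Refs. [18, 19]. We are not aware of earlier work proving Eq. (3) or connecting these two tools.

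## Appendix B: Construction of the Preparation Circuits

For real functions on $\{0,1\}^b$, put $\|r\|^2:=2^{-b}\sum_yr(y)^2$ and $\hat r(s):=2^{-b}\sum_yr(y)(-1)^{s\cdot y}$. Parseval's identity reads $\sum_s\hat r(s)^2=\|r\|^2$. We write $Z^s:=\prod_iZ_i^{s_i}$.

### 1. Elementary Gates

**Lemma 2.** *The following unitary constructions need no ancillas.*

*(a) If $\Pi$ is a product of commuting Pauli projectors, the reflection $I-2\Pi$ costs at most $2\pi$.*

*(b) Every diagonal sign matrix on $a$ qubits costs at most $2\pi\,2^{a/2}$.*

*(c) Preparing a unit vector $\sum_{x=1}^K\alpha_x|e_x\rangle$ costs at most $2\pi\sqrt K$ if all $\alpha_x\ge0$, and at most $2\pi\sqrt K+2\pi$ in general.*

*Proof.* (a) We have $I-2\Pi=e^{i\pi\Pi}$, and $\Pi$ is an average of commuting Pauli strings.

(b) For $r:\{0,1\}^a\to\{0,1\}$, the matrix with diagonal $(-1)^{r(x)}$ is $\prod_sR_{Z^s}(-2\pi\hat r(s))$. By Cauchy–Schwarz and Parseval, $\sum_s|\hat r(s)|\le2^{a/2}$.

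(c) First suppose the amplitudes are nonnegative and label them so that $\alpha_1\le\dots\le\alpha_K$. Put $\beta_j:=(\sum_{i\ge j}\alpha_i^2)^{1/2}$ and $\gamma_j:=2\arcsin(\alpha_j/\beta_j)$. At step $j$, apply

$$R_{Y_j}(\gamma_j/2)\,R_{Z_1\cdots Z_{j-1}Y_j}(\gamma_j/2).$$

This fixes $|e_i\rangle$ for $i<j$ and sends $\beta_j|0\rangle$ to $\beta_{j+1}|0\rangle+\alpha_j|e_j\rangle$. The ordering gives $\gamma_j\le\pi(K-j+1)^{-1/2}$, so $\sum_j\gamma_j\le2\pi\sqrt K$.

To add phases $\omega\in[-\pi,\pi]^K$, write $\omega=\pi\sum_up_uu$ with a probability distribution $p$ on sign vectors. By Eq. (2), $\prod_uR_{Z_u}(-2\pi p_u)$ multiplies $|e_x\rangle$ by $e^{i\omega_x}$. Its cost is $2\pi$. ∎

### 2. Multiplexed Rotations

**Lemma 3.** *Every $\phi:[K]\times\{0,1\}^b\to[-\pi,\pi]$ can be written as*

$$\phi(x,y)=\sum_{j=0}^{b}(-1)^{q_{j,x}(y)}\sum_{u\in\{\pm1\}^K}\ \sum_{s\in\{0,1\}^b}\vartheta_{j,u,s}\,u(x)(-1)^{s\cdot y}, \tag{4}$$

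*where the $q_{j,x}$ are polynomials over $\mathbb F_2$ of degree at most two, $\vartheta_{j,u,s}\ge0$, and $\sum\vartheta_{j,u,s}\le3\pi\,2^{b/2}$.*

*Proof.* **Step 1: One row.** Let $\|r\|\le\lambda$, and let $q$ be a uniformly random polynomial of degree at most two.

The signs $(-1)^{q(y)}$ are four-wise independent. Indeed, for distinct points $0,y_1,y_2,y_3$, choose linear forms with $l(y_1)=l(y_2)=1$ and $l'(y_3)=1$. Then $(1+l)(1+l')$ equals 1 at $0$ and vanishes at the other three points. By translation, evaluation at any set of at most four points is surjective.

The Fourier coefficients $c(s)$ of $(-1)^qr$ therefore satisfy $\mathbb E\,c(s)^4\le3\lambda^42^{-2b}$. Let $\bar c(s)$ be $c(s)$ clipped to $[-\tau,\tau]$, where $\tau:=\lambda2^{-b/2}$. Since $|c-\bar c|\le c^2/(4\tau)$, Parseval gives

$$\mathbb E\,\Big\|r-(-1)^q\sum_s\bar c(s)(-1)^{s\cdot y}\Big\|^2\le2^b\,\frac{3\lambda^42^{-2b}}{16\tau^2}=\frac{3\lambda^2}{16}.$$

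Some choice of $q$ thus leaves a residual of norm at most $\lambda/2$.

**Step 2: Iteration.** Apply Step 1 repeatedly to each row $\phi(x,\cdot)$, with $\lambda=\pi2^{-j}$ for $j=0,\dots,b-1$. Round $j$ produces coefficients $\bar c_{j,x}(s)$ bounded by $\tau_j:=\pi2^{-j-b/2}$. The last residual has norm at most $\tau_b:=\pi2^{-b}$. Expand it exactly with $q_{b,x}=0$. Its coefficients are bounded by $\tau_b$.

**Step 3: Combining rows.** For fixed $j$ and $s$, the vector $(\bar c_{j,x}(s))_x$ lies in $[-\tau_j,\tau_j]^K$. It is therefore $\tau_j$ times a convex combination of sign vectors. This gives Eq. (4), with total weight $2^b\sum_j\tau_j\le2\pi\,2^{b/2}+\pi$. ∎

Let $\mathsf R[\phi]$ denote the gate that applies $R_Y(\phi(x,y))$ to a target qubit when the controls hold $x$ and $y$.

**Lemma 4.** *For $\phi$ as in Lemma 3, the gate $\mathsf R[\phi]$ can be implemented exactly, without further qubits, at cost*

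*(i) $\mathcal O(2^{b/2})$ if $x$ is stored in one-hot form;*

*(ii) $\mathcal O(2^{b/2}+K2^K(b+1)^3)$ if $x$ is stored in binary.*

*The same holds with $R_Z$ in place of $R_Y$.*

*Proof.* We use two identities. First, $\mathsf R[\phi+\phi']=\mathsf R[\phi]\mathsf R[\phi']$. Second, conjugating $\mathsf R[\phi]$ by a target $Z$ gate controlled on $f(x,y)=1$ gives $\mathsf R[(-1)^f\phi]$.

(i) By Eq. (2), the term $\vartheta\,u(x)(-1)^{s\cdot y}$ in Eq. (4) is one rotation by $\vartheta$ about $Z_u\otimes Z^s\otimes Y$. Together these rotations cost at most $3\pi\,2^{b/2}$.

It remains to conjugate round $j$ by a target $Z$ controlled on $q_{j,x}(y)$. Write $q_{j,x}(y)=\sum_\mu c_\mu(x)\mu(y)$, a sum over at most $(b+1)^2$ monomials. By Eq. (2), the condition $c_\mu(x)=1$ is a Pauli projector on the one-hot subspace. Each monomial therefore needs one reflection from Lemma 2(a). The overhead is at most $4\pi(b+1)^3=\mathcal O(2^{b/2})$.

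(ii) A condition on $x$ now takes at most $K$ reflections, one for each value satisfying it. The quadratic signs cost $\mathcal O(K(b+1)^3)$. For each pair $(j,u)$, apply all rotations $R_{Z^s\otimes Y}(\vartheta_{j,u,s})$ consecutively, and conjugate this block by a target $Z$ controlled on $u(x)=-1$. There are $(b+1)2^K$ blocks, each with overhead at most $4\pi K$.

Relabelling the Pauli axes of the target gives the statement for $R_Z$. ∎

### 3. State Preparation

We use the recursion of Ref. [7]. Every vector in $\mathbb C^2$ is a complex multiple of $R_Z(\phi')R_Y(\phi)|0\rangle$ for some $\phi,\phi'\in[-\pi,\pi]$. Hence every state of a register and one further qubit arises from a state of the register alone by two multiplexed rotations.

*Proof of Proposition 1.* Apply the recursion to each of the $b$ binary qubits. Lemma 2(c) prepares the remaining one-hot state at cost $\mathcal O(\sqrt K)$. By Lemma 4(i), the multiplexed rotations cost $\sum_{i<b}\mathcal O(2^{i/2})=\mathcal O(2^{b/2})$. ∎

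*Proof of Theorem 1.* We may assume $N\ge4$.

If $M<2N$, choose $K=2^a$ with $N/8<K\le N/4$. Prepare the first $a$ qubits by the recursion and Lemma 4(ii) with a single label, at cost $\mathcal O(\sqrt K)$. For the remaining qubits, apply Lemma 4(ii) with those $a$ qubits holding $x$. No ancillas are used, and the total cost is

$$\mathcal O\big(\sqrt{2^N/K}+N^52^{N/4}\big)=\mathcal O\big(\sqrt{2^N/N}\big).$$

If $M\ge2N$, let $K$ be the largest power of two not exceeding $\min\{M-N,2^{N/3}\}$. Steps 1 and 2 of Sec. III A prepare

$$\sum_{x,y}\alpha_{x,y}|x\rangle|y\rangle|e_x\rangle \tag{5}$$

on $N+K$ qubits at cost $\mathcal O(\sqrt K+\sqrt{2^N/K})$. For each label $v$, flip one-hot qubit $v$ conditioned on $x=v$. Each such gate is a reflection from Lemma 2(a), so erasure costs at most $2\pi K$. Since $K\ge\frac12\min\{M/2,2^{N/3}\}$, the bound follows. ∎

*Proof of Theorem 2.* For $M<2N$, use the same ancilla-free circuit. Otherwise, let $K$ be the largest power of two not exceeding $\min\{M-N,2^{N/2}\}$, and prepare the state in Eq. (5).

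Measure every one-hot qubit in the $X$ basis. On outcome $r\in\{0,1\}^K$, the remaining state is $\sum(-1)^{r_x}\alpha_{x,y}|x\rangle|y\rangle$. Lemma 2(b) removes these known signs at cost at most $2\pi\sqrt K$, and Clifford gates reset the measured qubits. The total is $\mathcal O(\sqrt K+\sqrt{2^N/K})$, which gives the claim. ∎

## Appendix C: Counting the States in a Patch

### 1. Stabilizer States of Bounded Entanglement

We use two standard facts. Every stabilizer state is a graph state up to single-qubit Clifford gates [21]. The Schmidt rank of a graph state across a cut is $2^r$, where $r$ is the $\mathbb F_2$-rank of the corresponding off-diagonal block of its adjacency matrix [22].

**Lemma 5.** *At most $(24\cdot2^{3M+2})^n$ stabilizer states on $n$ ordered qubits have Schmidt rank at most $2^M$ across every cut $\{1,\dots,i\}\,|\,\{i+1,\dots,n\}$.*

*Proof.* The single-qubit gates contribute a factor $24^n$. For the graph, let $\mathcal C_i\subseteq\mathbb F_2^i$ be the column space of the adjacency block with rows $1,\dots,i$ and columns $i+1,\dots,n$. Then $\dim\mathcal C_i\le M$.

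The edges from vertex $i+1$ to earlier vertices form a vector in $\mathcal C_i$, which gives at most $2^M$ choices. The next block is obtained by deleting one column and adding one row. Thus $\mathcal C_{i+1}$ is a subspace of codimension at most two in $\mathcal C_i\oplus\mathbb F_2$. It is specified by two linear functionals, which gives at most $2^{2(M+1)}$ choices. Multiplying over $i$ proves the bound. ∎

### 2. A Finite Net

**Lemma 6.** *For $N\le M$ and $\ell>0$, there is a set $\mathcal N$ of $N$-qubit density matrices with*

$$\log|\mathcal N|=\mathcal O\big(N^2+\ell^2\min\{\ell^2,M\}\big)$$

*and the following property. If a feed-forward circuit of width $M$ and expected angle at most $\ell$ outputs $\rho$, then for every $|\psi\rangle$ some $\rho'\in\mathcal N$ satisfies $\langle\psi|\rho'|\psi\rangle\ge\langle\psi|\rho|\psi\rangle-1/10$.*

*Proof.* View the circuit as a tree that branches at measurements. Put $L:=40\ell$, $\delta:=1/(40L)$ and $T:=40L/\delta=\mathcal O(\ell^2)$.

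**Step 1: Truncation.** Stop each path just before its accumulated angle exceeds $L$. By Markov's inequality, this lowers the fidelity with $|\psi\rangle$ by at most $1/40$. Subdivide the rotations and absorb signs into their Pauli strings, so that all angles lie in $[0,\delta]$.

**Step 2: Rounding.** Replace each $R_P(\theta)$ by $R_P(\delta)$ with probability $\theta/\delta$, and by the identity otherwise.

The channel of $R_P(t)$ is $e^{t\mathcal L}$, where $\mathcal L=-\frac i2[P,\cdot]$ has induced trace norm at most one. Taylor's formula gives $\|e^{t\mathcal L}-\mathrm{id}-t\mathcal L\|\le t^2/2$. The replacement therefore changes the channel by at most $\theta^2/2+\theta\delta/2\le\theta\delta$.

Make the replacements from the leaves towards the root. When node $v$ is replaced, its ancestors are unchanged, so it is reached with its original probability $p_v$. The output moves in trace norm by at most $\sum_vp_v\theta_v\delta\le L\delta=1/40$.

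**Step 3: Fixing a run.** Every path of the truncated tree has angle at most $L$. The new circuit thus performs at most $L/\delta$ rotations in expectation, and more than $T$ with probability at most $1/40$. Some run of positive probability therefore has $t\le T$ rotations and conditional fidelity at least $\langle\psi|\rho|\psi\rangle-3/40$. Its final state is proportional to

$$A_tR_{P_t}(\delta)A_{t-1}\cdots R_{P_1}(\delta)A_0|0\rangle, \tag{6}$$

where each $A_i$ is a product of Clifford operators and Pauli projectors. Let $\mathcal N$ consist of the normalized $N$-qubit marginals of all nonzero vectors of this form with $t\le T$.

**Step 4: Counting.** Introduce $t$ control qubits and set

$$|\Phi\rangle:=\sum_{z\in\{0,1\}^t}|z\rangle\otimes A_tP_t^{z_t}A_{t-1}\cdots P_1^{z_1}A_0|0\rangle.$$

Controlled Pauli strings are Clifford, so $|\Phi\rangle$ is a multiple of a stabilizer state. Contracting each control with $\cos(\delta/2)\langle0|-i\sin(\delta/2)\langle1|$ gives Eq. (6).

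The output is thus determined by the marginal of $|\Phi\rangle$ on $n=t+N$ qubits. This marginal is specified by at most $n$ signed Pauli generators, so there are at most $2^{n(2n+1)}$ possibilities. For $\ell^2\le M$, summing over $t$ gives $\log|\mathcal N|=\mathcal O(N^2+\ell^4)$.

For $\ell^2>M$, order the controls by time and place the $M$ circuit qubits last. The first $i$ controls are connected to the rest of $|\Phi\rangle$ only through the $M$-qubit register after step $i$. Their Schmidt rank is therefore at most $2^M$, and the same is immediate for cuts among the last $M$ qubits. Lemma 5 gives $\log|\mathcal N|=\mathcal O(M(T+M))=\mathcal O(M\ell^2)$. ∎

### 3. Lower Bound and Corollaries

*Proof of Theorem 3.* Let $d=2^N$. Fix a density matrix $\rho'$ and put $F=\langle\psi|\rho'|\psi\rangle$ for Haar-random $|\psi\rangle$. By convexity,

$$\mathbb E\,F^k\le\mathbb E\,|\langle0|\psi\rangle|^{2k}=\binom{d+k-1}{k}^{-1}\le\frac{k!}{d^k}.$$

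Hence $\mathbb E\,e^{dF/2}\le2$ and $\mathbb P(F\ge2/5)\le2e^{-d/5}$. By Lemma 6, the states reachable at fidelity $1/2$ with expected angle at most $\ell$ lie in a set of measure at most $2|\mathcal N|e^{-d/5}$.

Take $\ell=c(\sqrt{d/M}+d^{1/4})$ with $c\le1/2$. Then $\ell^2\min\{\ell^2,M\}\le4c^2d$. For small enough $c$ and large $N$, the measure is at most $e^{-d/10}$. ∎

*Proof of Corollary 1.* The ancilla-free circuits of Theorem 1 consist only of Pauli rotations. Run one backwards to send the input to $|0\rangle$, and another forwards to reach the target. A $Z$ rotation between them fixes the global phase at cost at most $2\pi$. Split any angle exceeding $\pi$.

The number of rotations is bounded by some $D_0(N)$. An ansatz with $D_0(N)$ layers, each containing a rotation about every non-identity Pauli string, realizes all these circuits when the unused angles are zero.

The converse follows from Theorem 3, because distance below $1/2$ implies fidelity above $1/2$ and Clifford encoders have no cost. ∎

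*Proof of Corollary 2.* Call states *separated* if their squared overlap is at most $1/2$. In dimension $d\ge2$, the largest separated set has size $2^{\Theta(d)}$. The upper bound is the usual volume estimate. The lower bound holds because each state excludes Haar measure $2^{-(d-1)}$.

The fidelities of two separated states with one density matrix sum to at most $1+1/\sqrt2<1.8$. They cannot both have fidelity at least $0.9$ with the same element of $\mathcal N$. Lemma 6 therefore gives both upper bounds.

For the lower bounds, distinct stabilizer states are separated, cost nothing, and number $2^{\Omega(N^2)}$. It remains to obtain the other term when it dominates. Below, $c'$ is a small constant.

With feed-forward, take the largest $n\le N$ with $2^n\le c'\ell^2\min\{\ell^2,M\}$. Theorem 2 prepares every $n$-qubit state, padded with zeros, within angle $\ell$.

Without ancillas, there are three cases:

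- If $\ell\ge N$, take the largest $n\le N$ with $2^n\le c'N\ell^2\le c'\ell^3$, and use Theorem 1 at width $N$.
- If $C\sqrt N\le\ell<N$ for a large constant $C$, use Proposition 1 with $K=\lfloor N/2\rfloor$ and the largest $b$ with $2^b\le c'\ell^2$. For large $N$, this fits into $N$ qubits and reaches a subspace of dimension $\Omega(N\ell^2)$.
- If $\ell<C\sqrt N$, the term $N^2$ suffices. ∎

## Appendix D: Trajectories and the Cost of Erasure

### 1. Spread Trajectories

*Proof of Lemma 1.* Let $p_k$ be the Born distribution after $k$ gates. We construct a Markov chain $\xi_0=z_0,\xi_1,\dots,\xi_D$ with $\xi_k\sim p_k$, and let $S$ be the set of steps at which it moves.

**Step 1: The chain.** If $g_k=0$, then $p_k=p_{k-1}$ and the chain stays in place. Otherwise, gate $k$ preserves the total probability of each pair $\{z,z'\}$ with $z'=z+g_k$. Suppose that $z$ loses probability, so that

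$$J:=p_{k-1}(z)-p_k(z)=p_k(z')-p_{k-1}(z')>0.$$

From $z$, jump to $z'$ with probability $f_k(z):=J/p_{k-1}(z)$. From strings that lose no probability, do not jump. By induction, $\xi_k\sim p_k$.

Given $\xi_k=z'$, the probability that step $k$ was a jump is $b_k(z'):=J/p_k(z')$. By the Markov property, conditioning also on the later path does not change it. Set $f_k$ and $b_k$ to zero elsewhere.

**Step 2: One jump.** The gate acts on the pair by a unitary whose off-diagonal entries have modulus $|\sin(\theta_k/2)|$. Therefore

$$\sqrt{p_k(z')}-\sqrt{p_{k-1}(z')}\le\tfrac12|\theta_k|\sqrt{p_{k-1}(z)}.$$

Multiplying by $\sqrt{p_k(z')}+\sqrt{p_{k-1}(z')}\le2\sqrt{p_k(z')}$ gives $J\le|\theta_k|\sqrt{p_{k-1}(z)p_k(z')}$. Equivalently,

$$f_k(z)\,b_k(z')\le\theta_k^2. \tag{7}$$

Either factor may be close to one, so we need both directions of time.

**Step 3: Many jumps.** Fix $\Gamma$. With the convention $0/0=0$, define

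$$F:=\prod_{k\in\Gamma}\frac{\mathbf 1[k\in S]}{f_k(\xi_{k-1})},\qquad G:=\prod_{k\in\Gamma}\frac{\mathbf 1[k\in S]}{b_k(\xi_k)}.$$

Given $\xi_0,\dots,\xi_{k-1}$, the factor of $F$ indexed by $k$ has expectation at most one. Removing factors from last to first gives $\mathbb E\,F\le1$. Likewise, conditioning on $\xi_k,\dots,\xi_D$ and removing factors from first to last gives $\mathbb E\,G\le1$.

By Eq. (7),

$$\mathbf 1[\Gamma\subseteq S]\le\sqrt{FG}\,\prod_{k\in\Gamma}|\theta_k|.$$

Taking expectations and applying Cauchy–Schwarz proves Eq. (3). ∎

### 2. The Erasure Bound

We use the following known result.

**Spread lemma** ([18, 19]; see also [20]). *There is an absolute constant $C_0$ with the following property. Let $S$ be a random subset of a finite set $\mathcal X$. Suppose that $|S|\le m$ always, where $m\ge2$, and that $\mathbb P(\Gamma\subseteq S)\le\kappa^{|\Gamma|}$ for every $\Gamma\subseteq\mathcal X$. Let $A$ contain each element of $\mathcal X$ independently with probability $C_0\kappa\log m\le1$. Then, with probability at least $1/2$, $A$ contains some set in the support of $S$.*

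*Proof of Theorem 4.* **Step 1: Running the eraser forwards and backwards.** Write $E=WU$, where $W$ is Clifford and $U$ is a product of Pauli rotations of total angle at most $\ell$. For sufficiently small $\kappa>0$, subdivision makes $U$ a product of $D\le2\ell/\kappa$ rotations, each of angle at most $\kappa$ in absolute value.

Put $z_x:=(x,h(x),0)$, and let $X^x$ shift the address register by $x$. The Pauli string $Q_x:=W^\dagger X^xW$ has flip pattern $\Lambda x$ for a linear map $\Lambda$ of rank at most $a$. We have

$$E^\dagger X^xE=Q_xU_x,\qquad U_x:=(Q_xU^\dagger Q_x)\,U.$$

Conjugation by $Q_x$ changes only the signs of angles. Hence $U_x$ is a product of $2D$ rotations whose flip patterns $g_1,\dots,g_{2D}$ do not depend on $x$.

By hypothesis, the unit vectors $E|z_x\rangle$ and $X^xE|z_0\rangle$ are at distance at most one. Their overlap thus has modulus at least $1/2$. Measuring $U_x|z_0\rangle$ therefore gives $z_x+\Lambda x$ with probability at least $1/4$.

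**Step 2: Applying the spread lemma.** Let $S$ be the set from Lemma 1 for $U_x$. By Eq. (3), $\mathbb E|S|\le2\ell$. Put $m:=\lceil16\ell\rceil+2$. By Markov's inequality, with probability at least $1/8$ we have both $|S|\le m$ and

$$\sum_{k\in S}g_k=d_x:=z_x+z_0+\Lambda x.$$

Conditioned on this event, $\mathbb P(\Gamma\subseteq S)\le(8\kappa)^{|\Gamma|}$ for every $\Gamma$.

Let $A\subseteq[2D]$ contain each index independently with probability $8C_0\kappa\log m$, which is at most one for small $\kappa$. Its distribution does not depend on $x$. For each $x$, the spread lemma gives

$$\mathbb P\big(d_x\in\operatorname{span}\{g_k:k\in A\}\big)\ge\tfrac12.$$

**Step 3: Comparing dimensions.** The vectors $z_x+z_0$ span a space of dimension $\nu(h)+a$, and $\Lambda$ has rank at most $a$. We can therefore choose $\nu(h)$ linearly independent vectors among the $d_x$. The span of $\{g_k:k\in A\}$ contains at most $|A|$ of them. Taking expectations,

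$$\frac{\nu(h)}2\le\mathbb E|A|=2D\cdot8C_0\kappa\log m\le32C_0\,\ell\log m.$$

This proves the theorem. ∎

### 3. Memory Access

*Proof of Corollary 3.* The gate is a product of $K$ reflections from Lemma 2(a), which gives the unitary upper bound. Conjugated by Hadamard gates on the memory, it sends $|x\rangle|e_x\rangle$ to $|x\rangle|0\rangle$. Theorem 4 with $\nu(h)=K-1-a$ gives the lower bound.

With feed-forward, prepare $K^{-1/2}\sum_v|e_v\rangle$ in a fresh register, at cost at most $2\pi\sqrt K$. Each bit of $x+v$ is the eigenvalue label of a $Z$-type Pauli string on the address and this register. Measure these bits. On outcome $w$, every address state $|x\rangle$ acquires the factor $K^{-1/2}|e_{x+w}\rangle$, so superpositions of addresses are preserved. SWAP gates depending on $w$ turn the register into $|e_x\rangle$.

Controlled-$Z$ gates between matching positions of this register and the memory now produce $(-1)^{z_x}$. Finally, erase the register as in the proof of Theorem 2, at a further cost of at most $2\pi\sqrt K$. ∎
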